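# Nearly Popular Matchings: Size, Critical Nodes and Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching in a marriage instance with strict preferences is *$q$-popular* if, against any other matching, the vertices that want to switch outnumber those that want to stay by a factor of at most $q$. For $q=1$ these are the popular matchings. Among them one can efficiently find a largest one, one that matches given critical nodes, or one that contains a given edge, whenever it exists. We study these three problems for $q>1$.

We determine, up to an absolute constant, how much size an efficient algorithm must lose. Fix $q>1$ and an integer $k\ge q$. We show that Kavitha's level algorithm returns a $k$-popular matching whose size falls short of a largest $q$-popular matching by a fraction of at most $\frac{q-1}{(q+1)k}$. Reducing this fraction by a certain absolute constant factor is NP-hard. In particular, finding a largest $q$-popular matching is NP-hard for every fixed $q>1$. Under the Small Set Expansion Hypothesis, for odd $q\ge3$, every fixed fraction below $\frac{q-1}{(q+3)(k+2)}$ is NP-hard to achieve. The two bounds agree asymptotically as $q$ grows.

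Given a set $C$ of critical nodes, it is NP-hard to match them all by a $|C|^{1-\varepsilon}$-popular matching, even when a $(1+\varepsilon)$-popular matching does so. For a prescribed edge there is a sharp threshold at $3/2$. If the edge lies in a $q$-popular matching with $q<3/2$, we find a $5$-popular matching containing it in linear time. At $q=3/2$, finding an $n^{1-\varepsilon}$-popular one is NP-hard, where $n$ is the number of men.

## 1 Introduction

A *marriage instance* is a bipartite graph $G=(A\cup B,E)$ on men $A$ and women $B$ in which every vertex ranks its neighbors strictly. Every vertex prefers any neighbor to being unmatched. We write $M(v)$ for the partner of $v$ in a matching $M$, and $n=|A|$. An edge *blocks* $M$ if both its endpoints prefer it to their assignments in $M$. A matching with no blocking edge is *stable*.

Stable matchings always exist [GS62], but they may have only half the maximum size, and they may leave out people who must be matched. Popularity [G75] relaxes stability by letting the vertices vote. Let $\phi(N,M)$ be the number of vertices that prefer $N$ to $M$.

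**Definition 1 ($q$-popular matching).** For a real $q\ge1$, a matching $M$ is *$q$-popular* if $\phi(N,M)\le q\,\phi(M,N)$ for every matching $N$ in $G$. We write $\mathrm{opt}_q$ for the largest size of a $q$-popular matching.

Equivalently, $M$ has *unpopularity factor* at most $q$ [McC08]. The $1$-popular matchings are the *popular* matchings, and the $2$-popular ones are called *quasi-popular* [FK22].

Kavitha [Kav14] showed that popularity can be traded for size. For every integer $k\ge1$, a proposal algorithm with $k+1$ levels returns a $k$-popular matching with at least $\frac{k+1}{k+2}$ times the size of a maximum matching. This is a worst-case guarantee. A particular instance may have a perfect matching that is almost popular, and one would like to take advantage of that.

The same issue arises when certain nodes must be matched.

**Definition 2 (Feasible matching).** Given a nonempty set $C\subseteq A$ of *critical nodes*, a matching is *feasible* if it matches every node of $C$.

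If feasible matchings exist, one of them is popular within the set of feasible matchings [NN17, Kav21]. Chatterjee and Nimbhorkar [CN22] decide in polynomial time whether a given edge belongs to such a matching. This extends the popular edge algorithm of Cseh and Kavitha [CK18]. However, such a matching can lose heavily to an infeasible one. Definition 1 compares $M$ with *all* matchings, so it measures how much opposition the requirement creates.

We ask whether a requirement on size, on nodes or on an edge can be met efficiently with about as little unpopularity as the instance allows.

### 1.1 Our contributions

Our main result is that the level algorithm is essentially the best possible efficient algorithm for the size-popularity tradeoff.

**Theorem 3.**

(a) *For every integer $k\ge1$, the algorithm with $k+1$ levels returns a $k$-popular matching $M_k$ such that, for all $q\ge1$,*
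$$|M_k|\ \ge\ \Big(1-\frac{q-1}{(q+1)k}\Big)\,\mathrm{opt}_q .$$

(b) *There is an absolute constant $c>0$ with the following property. For all fixed reals $k\ge q>1$, it is NP-hard to distinguish instances that have a $q$-popular perfect matching from instances in which every $k$-popular matching has size less than*
$$\Big(1-c\,\frac{q-1}{(q+1)k}\Big)\,n .$$

(c) *Assume the Small Set Expansion Hypothesis (SSEH) [RS10]. For every odd integer $q\ge3$, every integer $k\ge q$ and every $\varepsilon>0$, the size bound in (b) can be replaced by*
$$\Big(1-\frac{q-1}{(q+3)(k+2)}+\varepsilon\Big)\,n .$$

The algorithm in (a) and its $k$-popularity are from [Kav14]. What we add there is the comparison with $\mathrm{opt}_q$. Taking $q$ equal or close to $k$ gives the following.

**Corollary 4.** *For every fixed $q>1$, it is NP-hard to approximate $\mathrm{opt}_q$ within some constant factor. A largest quasi-popular matching can be approximated within $5/6$. Assuming SSEH and $\mathrm P\ne\mathrm{NP}$, the best polynomial-time approximation ratio for a largest $k$-popular matching is $1-\frac1k+\Theta(\frac1{k^2})$ as the integer $k$ grows.*

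With critical nodes, the promise of an almost popular solution is of almost no use. Part (a) below follows from known algorithms, and we include it to show that (b) is tight.

**Theorem 5.** *Consider instances that admit a feasible matching.*

(a) *In polynomial time one can find a feasible matching that is $2|C|$-popular, and a feasible matching that is $1$-popular if there is one.*

(b) *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish instances with a feasible $(1+\varepsilon)$-popular matching from instances with no feasible $|C|^{1-\varepsilon}$-popular matching.*

The popular edge problem tolerates some unpopularity, and we find exactly how much.

**Theorem 6.** *Let the input be a marriage instance and an edge $e$, with no critical nodes.*

(a) *If $e$ belongs to a $q$-popular matching for some $q<3/2$, then a $5$-popular matching containing $e$ can be found in linear time.*

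(b) *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish whether $e$ belongs to a $3/2$-popular matching or to no $n^{1-\varepsilon}$-popular matching.*

(c) *For every fixed $q>1$, it is NP-hard to decide whether $e$ belongs to a $q$-popular matching.*

We do not determine the exact optimal loss in Theorem 3 for fixed $q$ and $k$, nor the best constant in Theorem 6(a).

### 1.2 Overview of our proofs

A matching is very unpopular if it has a long alternating path whose non-matching edges all block it. It is almost popular if its blocking edges are far apart on every alternating walk. Our reductions produce one situation or the other.

For Theorem 3(b), we take $\Theta(k)$ copies of a Boolean formula and represent each variable in each copy by an even cycle. Each clause gives paths that run repeatedly through its literals, from earlier copies to later ones.

- If the formula is satisfiable, a true literal diverts every such path into a cycle. There it meets $\Omega(1/(q-1))$ non-blocking edges before the next blocking one.
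- If the formula is far from satisfiable, every sufficiently large matching falsifies some clause in many copies. This yields a long path of blocking edges.

The paths may skip copies, so we never need to force the copies to agree.

For Theorem 3(c), almost every matched edge must be usable on such a path. We arrange the edges in $k+2$ layers and allow only a small fraction of them to be replaced in each layer. If an underlying graph splits into several nearly equal parts, the parts can take turns using the replacements. If it expands, the replacements do not help.

### 1.3 Related Results

The unpopularity factor was introduced by McCutchen [McC08] for one-sided preferences, where he proved that minimizing it is NP-hard. Huang and Kavitha [HK13b] studied it for roommates instances. Ruangwises and Itoh [RI21] compute it efficiently for a given matching.

Largest popular matchings can be found in polynomial time [HK13a, Kav14], whereas finding a popular matching with two prescribed edges is NP-hard [FKPZ19]. Faenza and Kavitha [FK22] show that minimum-cost quasi-popular matching is NP-hard. They also find a quasi-popular matching that costs no more than any popular matching. Csáji, Király, Takazawa and Yokoi [CKTY24] prove NP-hardness for a different size constraint, in which the matching and its opponents must all reach a given size.

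Biró, Manlove and Mittal [BMM10] prove $n^{1-\varepsilon}$-inapproximability for the number of blocking edges of a maximum matching. That number does not determine the unpopularity factor: the almost popular matchings in our reduction have many blocking edges. Dudycz, Manurangsi and Marcinkowski [DMM21] used consequences of SSEH from [Man18] to obtain tight hardness for other matching problems. We also start from [Man18].

**A comparison with [CK18] and [CN22]:** Those papers reduce an edge question about popular matchings to stable matchings in instances with levels. We use the same level structure in our upper bounds. Theorem 6(c) shows that, unless $\mathrm P=\mathrm{NP}$, no such exact polynomial-time reduction exists for any fixed $q>1$. Theorems 3 and 5 show that levels nevertheless give nearly the best efficient approximation.

### 1.4 Organization of the paper

Section 2 gives the reductions for size and critical nodes. Section 3 analyzes the level algorithm. Section 4 treats the edge problem.

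## 2 The Reductions

We first recall the dual certificates used in the popular matchings literature (see [KMN11, FK22, RI21]). Fix $M$ and $q$. The *weight* of an edge outside $M$ is the sum of two terms, one for each endpoint. The term is $1$ if the endpoint prefers the edge to its assignment in $M$, and $-q$ otherwise. Thus a blocking edge has weight $2$, and every other edge outside $M$ has weight $1-q$ or $-2q$.

**Definition 7 (Witness).** A *$q$-witness* for $M$ is a function $x:A\cup B\to[-q,q]$ such that:

1. $x(v)=0$ for every unmatched vertex $v$;
2. $x(a)=x(b)$ for every $(a,b)\in M$;
3. $x(b)-x(a)$ is at least the weight of $(a,b)$ for every edge $(a,b)\notin M$, where $a\in A$ and $b\in B$.

For $f\in M$, we write $x(f)$ for the common value at its endpoints.

**Lemma 8.** *A matching is $q$-popular if and only if it has a $q$-witness.*

*Proof.* Give the edges of $M$ weight $0$. Add a loop at every vertex, of weight $-q$ if the vertex is matched in $M$ and $0$ otherwise. A matching $N$, completed with loops at its unmatched vertices, has weight $\phi(N,M)-q\phi(M,N)$. So $M$ is $q$-popular exactly when its own completion, which has weight $0$, has maximum weight.

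The bipartite matching polytope is integral. The dual program minimizes $\sum_v\alpha_v$, subject to $\alpha_a+\alpha_b$ being at least the weight of $(a,b)$ and $\alpha_v$ being at least the weight of the loop at $v$. By complementary slackness, $M$ is optimal if and only if some feasible $\alpha$ sums to $0$ on each edge of $M$ and vanishes at unmatched vertices. With $x=-\alpha$ on $A$ and $x=\alpha$ on $B$, these are the conditions of Definition 7. ∎

**Definition 9 (Blocking chain).** A *blocking chain of length $t$* is a sequence of distinct edges $(a_0,b_0),\dots,(a_t,b_t)$ of $M$ such that $(a_{i-1},b_i)$ is a blocking edge for $i=1,\dots,t$.

**Lemma 10.** *A $k$-popular matching has no blocking chain of length greater than $k$.*

*Proof.* Replace the $t+1$ edges of the chain by its $t$ blocking edges. Then $2t$ vertices gain, and only $b_0$ and $a_t$ lose. Hence $2t\le2k$. ∎

### 2.1 Reduction from a formula to a marriage instance

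We use the following form of the PCP theorem [Fei98]. Consider CNF formulas in which every clause has three distinct variables and every variable occurs five times. For some constant $\eta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least an $\eta_0$ fraction of the clauses.

We make the formula tripartite. Replace each variable $y$ by copies $y^1,y^2,y^3$, and use copy $j$ in the $j$-th literal of every clause. Add the clauses
$$(\neg y^1\vee y^2),\qquad(\neg y^2\vee y^3),\qquad(y^1\vee\neg y^3).$$
The variables $y^j$ form *part $j$*. Call the result $\Phi$, and let $\mu$ be its number of clauses.

Every clause of $\Phi$ has two or three literals, from distinct parts. Every variable occurs between two and seven times. Satisfiability is preserved. If an assignment falsifies $t$ clauses of $\Phi$, then its values on part 1 falsify at most $5t$ original clauses. The number of clauses has grown by a factor of $14/5$. So, with $\eta=\eta_0/14$, it is NP-hard to distinguish these cases:

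- **Yes:** $\Phi$ is satisfiable.
- **No:** every assignment falsifies at least $\eta\mu$ clauses of $\Phi$.

Given $k\ge q>1$, put
$$h=\Big\lceil\frac2{q-1}\Big\rceil,\qquad P=4h+4,\qquad L=\Big\lceil\frac{k+2}{\eta}\Big\rceil .$$
The instance $G(\Phi,q,k)$ has $L$ *layers*, each containing one cycle for every variable.

**The cycles.** For a variable with $t$ occurrences, take a cycle with edges numbered $0,\dots,tP-1$, whose vertices are alternately men and women. Its two perfect matchings are its *states*. The even edges represent true and the odd edges represent false.

For $j=0,\dots,t-1$, the *port edge* of the $j$-th occurrence is edge $jP+1$ if the literal is positive, and edge $jP$ if it is negative. Thus a port edge belongs to a state exactly when its literal is false in that state.

The edges $jP+2h+2$ are the *middle edges*. All remaining cycle edges are *plain*. The plain edges form paths, called *stretches*, each running between a port edge and a middle edge. Every stretch has at least $2h$ edges.

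**The links.** Let a clause have occurrences $o_1,\dots,o_w$, in increasing order of part. In each layer $i$, join the man of the port edge of $o_j$ to the woman of the port edge of $o_{j+1}$, for each $j<w$. Also join the man of the port edge of $o_w$ in layer $i$ to the woman of the port edge of $o_1$ in every layer $i'>i$. These new edges are the *links*.

**The preference lists.** Deleting the port edges splits a cycle into paths, each containing one middle edge. The first choice of a vertex is its neighbor on this path in the direction of the middle edge. The endpoints of a middle edge choose each other. The last choice of a vertex is its other neighbor on the cycle. Its links, if any, come in between, in any order.

So a port edge is the last choice of both its endpoints. A plain edge is the first choice of one endpoint and the last choice of the other.

The instance has a perfect matching. Since $h+1\le 2(q+1)/(q-1)$ and $L\le4k/\eta$, its number of men satisfies
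$$n\ \le\ 3\mu L\cdot\frac P2\ \le\ \frac{48}{\eta}\cdot\frac{q+1}{q-1}\cdot k\mu. \tag{1}$$

### 2.2 Correctness of the reduction

**Lemma 11.** *In the Yes case, $G(\Phi,q,k)$ has a perfect matching with a $q$-witness whose values lie in $[-1,1]$.*

*Proof.* Fix a satisfying assignment. Let $M$ put every cycle, in every layer, in the corresponding state. Plain edges and port edges do not block $M$. A link blocks $M$ exactly when the port edges at both its ends belong to $M$.

Form a digraph whose nodes are the edges of $M$. Each edge $(a,b)\notin M$ gives an arc from the node containing $a$ to the node containing $b$. We name nodes and arcs by the types of their edges.

*Claim.* On any directed walk, there are at least $h$ arcs between two successive traversals of blocking arcs.

Consider a walk with at least two arcs, whose first and last arcs are blocking and whose other arcs are not.

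Suppose it uses a plain arc. The arcs of that stretch form a directed path with at least $h$ arcs, and the inner nodes of this path have in-degree and out-degree one. The walk starts and ends with arcs that are not plain. So it traverses the whole path, as required.

Suppose it uses no plain arc. A middle node is incident only with plain arcs. A plain node has an endpoint in the interior of its stretch, so either its only incoming arc or its only outgoing arc is plain. Hence every inner node of the walk is a port edge. All arcs at such a node are plain arcs or links, so the walk consists of links. Its first and last links are blocking, so its two end nodes are port edges too.

The walk thus visits at least three port edges of $M$, joined by consecutive links. Any three such port edges represent all the literals of one clause. All these literals are false, a contradiction. This proves the claim.

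For a node $f$, let $\mathrm{dist}(f)$ be its distance from the nearest head of a blocking arc, or $\infty$ if it cannot be reached from one. Put
$$x(f)=\max\{-1,\ 1-(q-1)\,\mathrm{dist}(f)\}.$$
The head of a blocking arc has value $1$. By the claim, its tail has distance at least $h$, and hence value $-1$. Along any other arc, $x$ decreases by at most $q-1$. So $x$ is a $q$-witness. ∎

**Lemma 12.** *In the No case, every $k$-popular matching in $G(\Phi,q,k)$ has size less than $n-\eta\mu/42$.*

*Proof.* Let $M$ have size $n-d$, where $d\le\eta\mu/42$. Group the cycles into *blocks* according to their layer and part. Order the blocks by layer and then by part. Every link joins a man to a woman in a later block.

Any initial sequence of blocks has equally many men and women, and its women have no neighbors outside it. At most $d$ of these women are unmatched. Therefore at most $d$ of its men are unmatched or matched outside it.

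In particular, each block has at most $d$ men who are not matched within their own cycle. So, in each layer, $M$ restricts to a state on all but at most $3d$ cycles.

Read these states as truth values, and set the remaining variables arbitrarily. In each layer, at least
$$\eta\mu-7\cdot3d\ \ge\ \eta\mu/2$$
clauses are falsified and involve no exceptional cycle. All port edges of these clauses belong to $M$. By averaging, some one clause has all its port edges in $M$ in at least $\eta L/2$ layers.

List its port edges in these layers in order. There are at least $\eta L\ge k+2$ of them. Consecutive ones are joined by links, and these links block $M$. By Lemma 10, $M$ is not $k$-popular. ∎

**Proof of Theorem 3(b).** By (1),
$$\frac{\eta\mu}{42}\ \ge\ \frac{\eta^2}{2016}\cdot\frac{q-1}{(q+1)k}\cdot n .$$
Apply Lemmas 11 and 12 with $c=\eta^2/2016$. ∎

The reduction takes time polynomial in $\mu$ and $k$, so we may also let $k$ grow.

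**Proof of Theorem 5(b).** Take $q=1+\varepsilon$ and $C=A$. The feasible matchings are then the perfect matchings. Let $k=\mu^t$, where $t$ is a fixed integer with $(t+1)(1-\varepsilon)<t$. By (1), $n=O(\mu^{t+1})$. Hence $k\ge n^{1-\varepsilon}$ for all sufficiently large $\mu$. Apply Lemmas 11 and 12. ∎

### 2.3 Reduction from small set expansion

We use SSEH only through the following result.

**Theorem 13 (Manurangsi [Man18]).** *Assume SSEH. For every $\delta_0>0$, it is NP-hard to distinguish the following cases for a hypergraph.*

- *Its vertices have a bisection such that each side entirely contains at least a $1/2-\delta_0$ fraction of the hyperedges.*
- *Every set of at most half the vertices entirely contains at most a $\delta_0$ fraction of the hyperedges.*

**Lemma 14.** *Assume SSEH. For every integer $r\ge2$ and every $\delta>0$, it is NP-hard to distinguish the following cases for a graph $F$, with loops allowed, on a vertex set $V$ of size $\nu$.*

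- ***Yes:** There are disjoint sets $V_1,\dots,V_r\subseteq V$, each of size at least $(1/r-\delta)\nu$, with no edges between different sets.*
- ***No:** Any two vertex sets of size at least $\delta\nu$ are joined by an edge.*

*Proof.* Choose an integer $t\ge1$ with $2^{-t}\le\delta/2$, and put $\delta_0=\delta/(2t)$. The vertices of $F$ are the $t$-tuples of hyperedges from Theorem 13. Two tuples are adjacent if their hyperedges intersect in every coordinate.

In the first case, prescribing a side for each coordinate gives $2^t$ disjoint sets with no edges between them. Each has density at least $2^{-t}(1-2t\delta_0)$. Let each $V_j$ consist of $\lfloor2^t/r\rfloor$ of these sets. Its density is at least $1/r-2^{-t}-t\delta_0\ge1/r-\delta$.

In the second case, we show by induction on $j$ that any two sets of $j$-tuples of density greater than $j\delta_0$ contain an adjacent pair. For $j=1$, each set of hyperedges covers more than half the vertices, so the two sets have intersecting members. For $j>1$, call a first coordinate *rich* for a set if its fiber has density greater than $(j-1)\delta_0$. Each of the two sets has more than a $\delta_0$ fraction of rich first coordinates. Choose an intersecting pair of rich coordinates, and apply induction to their fibers. Finally, $t\delta_0<\delta$. ∎

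Let $q=2r-1$, and let $k\ge q$ be an integer. Take $\delta$ small, and assume $\nu\ge1/\delta$. Put $s=\lceil(1/r+r\delta)\nu\rceil\le\nu$.

We construct an instance with layers $i=1,\dots,k+2$. Layer $i$ contains a man $a_v^i$ and a woman $b_v^i$ for each $v\in V$. It also contains extra men $y_1^i,\dots,y_s^i$ and extra women $z_1^i,\dots,z_s^i$. Thus $n=(k+2)(\nu+s)$.

Fix an order on $V$. The preference lists are as follows, where sets are listed in that order and nonexistent layers are omitted.

| Vertex | Preference list |
|---|---|
| $a_v^i$ | $z_1^i,\dots,z_s^i$, then $\{b_u^{i+1}:uv\in E(F)\}$, then $b_v^i$ |
| $b_v^i$ | $y_1^i,\dots,y_s^i$, then $\{a_u^{i-1}:uv\in E(F)\}$, then $a_v^i$ |
| $y_j^i$ | $\{b_v^i:v\in V\}$ |
| $z_j^i$ | $\{a_v^i:v\in V\}$ |

We again call the edges between layers *links*.

**Lemma 15.** *In the Yes case, this instance has a $q$-popular perfect matching.*

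*Proof.* Let $V_0=V\setminus(V_1\cup\dots\cup V_r)$. For layer $i$, take $j\in\{1,\dots,r\}$ with $j\equiv i\pmod r$. Since $|V_0\cup V_j|\le s$, we can choose a set $H_i\supseteq V_0\cup V_j$ of size exactly $s$.

If $v$ is the $p$-th element of $H_i$, put $(a_v^i,z_p^i)$ and $(y_p^i,b_v^i)$ in $M$. Give these edges the values $x=r$ and $x=-r$, respectively.

If $v\notin H_i$, then $v\in V_{j'}$ for some $j'\not\equiv i\pmod r$. Put $(a_v^i,b_v^i)$ in $M$, call it a *low* edge, and give it the value
$$x=2\big((i-j')\bmod r\big)-r\ \in\ [2-r,\ r-2].$$

All values lie in $[-q,q]$. We check that the difference $x(b)-x(a)$ is large enough on every edge $(a,b)\notin M$.

- *Edges at extra vertices.* If the other endpoint lies on a low edge, the difference is at least $2$. Otherwise it is $0$. In that case the edge does not block, because $H_i$ was matched in the order common to all the lists.
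- *Edges $(a_v^i,b_v^i)$ with $v\in H_i$.* The weight is $-2q$, and the difference is $-2r\ge-2q$.
- *Links with both endpoints on low edges.* The two vertices of $F$ lie in the same set $V_{j'}$. Both residues $(i-j')\bmod r$ and $(i+1-j')\bmod r$ are nonzero, so the difference is exactly $2$.
- *Links with exactly one endpoint on a low edge.* The weight is $1-q=2-2r$, and the difference is at least $2-2r$.
- *Other links.* The weight is $-2q$, and the difference is $-2r$.

Hence $x$ is a $q$-witness. ∎

**Lemma 16.** *In the No case, every $k$-popular matching has size less than $n-(\nu-s-2\delta\nu)$.*

*Proof.* Suppose $|M|=n-d$ with $d\le\nu-s-2\delta\nu$. As in Lemma 12, at most $d$ men of any layer are unmatched or matched by links. At most $s$ of the men $a_v^i$ are matched to extra women. So the set
$$X_i=\{v:(a_v^i,b_v^i)\in M\}$$
has size at least $\nu-s-d\ge2\delta\nu$.

Let $Y_1=X_1$, and let $Y_{i+1}$ consist of the vertices of $X_{i+1}$ that have a neighbor in $Y_i$. If $|Y_i|\ge\delta\nu$, then fewer than $\delta\nu$ vertices have no neighbor in $Y_i$. Hence $|Y_{i+1}|\ge\delta\nu$.

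Therefore $F$ has a walk $v_1,\dots,v_{k+2}$ with $v_i\in X_i$. The corresponding edges of $M$ form a blocking chain of length $k+1$. Apply Lemma 10. ∎

**Proof of Theorem 3(c).** As $\delta\to0$ with $\nu\ge1/\delta$,
$$\frac{\nu-s-2\delta\nu}{n}\ \longrightarrow\ \frac{r-1}{(r+1)(k+2)}=\frac{q-1}{(q+3)(k+2)} .$$
Choose $\delta$ small enough and apply Lemmas 14–16. ∎

## 3 The Level Algorithm

We recall the algorithm of [Kav14], in a form that also covers [NN17, CN22].

Each man has a prescribed *top level*. He starts at level $0$ and proposes down his list. If all his neighbors reject him and he is below his top level, he moves up one level and starts again. A woman keeps her best proposal, comparing first by level and then by her own list.

Let $M$ be the result, and let $\lambda(a)$ be the final level of a man $a$. An unmatched man ends at his top level. Give each matched woman the level of her partner, and each unmatched woman level $0$.

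For $(a,b)\notin M$, let $\mathrm{vote}(a,b)\in\{-2,0,2\}$ be the number of endpoints that prefer this edge to their assignment in $M$, minus the number that do not. The usual properties of levels can be stated as one inequality.

**Lemma 17.** *Every edge $(a,b)\notin M$ satisfies $\mathrm{vote}(a,b)\le2(\lambda(b)-\lambda(a))$.*

*Proof.* Let $i=\lambda(a)$ if $a$ prefers $b$ to his assignment, and let $i=\lambda(a)-1$ otherwise. We must show that $\lambda(b)\ge i$, and that $\lambda(b)\ge i+1$ if $b$ prefers $a$ to her assignment. This is clear for $i=-1$. For $i\ge0$, it holds because $b$ rejected $a$ at level $i$. ∎

**Proof of Theorem 3(a).** Let $M_k$ be the output when every man has top level $k$. Put $x(v)=2\lambda(v)-k$ on matched vertices and $x(v)=0$ on the others.

Lemma 17 gives the witness inequality for edges between matched vertices. It also shows that every neighbor of an unmatched man has level $k$ and prefers her partner. Likewise, every neighbor of an unmatched woman has level $0$ and prefers his partner. On these edges the difference in $x$ is $k$, and the weight is $1-k$. So $M_k$ is $k$-popular.

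Now let $N$ be $q$-popular. Consider a component $\rho$ of $M_k\oplus N$ that is an augmenting path for $M_k$, and let it have $p$ edges of $N$. It runs from a man of level $k$ to a woman of level $0$.

Sum Lemma 17 over its edges in $N$. The levels of the inner vertices cancel, so the total vote for $N$ along $\rho$ is at most $-2k$. Of the $2p$ vertices of $\rho$, at least $p+k$ therefore prefer $M_k$, and at most $p-k$ prefer $N$. Comparing $N$ with $N\oplus\rho$ gives $p+k\le q(p-k)$, that is,
$$(q-1)\,p\ \ge\ (q+1)\,k. \tag{2}$$

These paths are disjoint, so there are at most $\frac{q-1}{(q+1)k}|N|$ of them. Their number is at least $|N|-|M_k|$, which proves the bound. ∎

**Proof of Corollary 4.** The first statement is Theorem 3(b) with $k=q$. The second is Theorem 3(a) with $k=q=2$.

For $q=k\ge3$, inequality (2) gives $p\ge k+3$. So the algorithm loses a fraction of at most $1/(k+3)$.

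For hardness, apply Theorem 3(c) with the odd integer $q\in\{k-1,k\}$. A $q$-popular matching is also $k$-popular, so every fixed loss below $(k-2)/(k+2)^2$ is NP-hard to achieve. Both bounds equal $1/k-\Theta(1/k^2)$. ∎

**Proof of Theorem 5(a).** Give critical men top level $|C|$ and all other men top level $0$. The output is feasible whenever a feasible matching exists [NN17, CN22]. All its unmatched vertices have level $0$. By Lemma 17, $x=2\lambda$ is a $2|C|$-witness.

For the second statement, it suffices to test whether $M_1$ is feasible. Indeed, suppose a popular matching $N$ matches a man $a$ who is unmatched in $M_1$. By (2), the path $\rho$ of $M_1\oplus N$ starting at $a$ is not augmenting. So it ends at a man $a'$ who is unmatched in $N$. The total vote for $N$ along $\rho$ is at most $2(\lambda(a')-1)-1<0$. Thus $N\oplus\rho$ defeats $N$, a contradiction. ∎

## 4 The Nearly Popular Edge Problem

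### 4.1 The algorithm below $3/2$

Let $e=(a^*,b^*)$, and let $W$ be the set of women whom $a^*$ prefers to $b^*$. The algorithm treats $W$ as a set of critical nodes.

1. Delete $a^*$ and $b^*$. For every $w\in W$, delete her edges to the men she ranks below $a^*$.
2. In every man's list, move the women of $W$ to the front, keeping the order within $W$ and within its complement. Call this instance $G'$.
3. Compute a stable matching $S$ of $G'$. If $S$ matches all of $W$, return $S\cup\{e\}$.
4. Otherwise, run steps 1–3 on $G$ with the roles of men and women exchanged.

This takes linear time. The next two lemmas prove Theorem 6(a).

**Lemma 18.** *If $e$ belongs to a $q$-popular matching $N$ with $q<3/2$, then the algorithm returns a matching.*

*Proof.* Let $x$ be a $q$-witness for $N$. Exchanging the two sides and negating $x$ gives a witness again, so we may assume $x(e)\ge0$.

A man $a$ incident with a blocking edge of $N$ satisfies
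$$x(a)\le q-2<-\tfrac12. \tag{3}$$
Thus $a^*$ has no blocking edge. Every $w\in W$ is therefore matched in $N$ and prefers $N(w)$ to $a^*$. In particular, $(N(w),w)$ is an edge of $G'$.

The witness inequality for $(a^*,w)$ gives $x(w)\ge1-q>-\frac12$. By (3), the man $N(w)$ has no blocking edge either.

Suppose $S$ leaves $w_0\in W$ unmatched, and let $a_1=N(w_0)$. By stability, $a_1$ ranks $w_1=S(a_1)$ above $w_0$ in $G'$. Hence $w_1\in W$, and he also prefers $w_1$ to $w_0$ in $G$. Since $(a_1,w_1)$ does not block $N$, the woman $w_1$ prefers $a_2=N(w_1)$ to $a_1$.

Stability now applies to $(a_2,w_1)$, and the argument repeats indefinitely. But it follows the path of $S\oplus N$ that starts at $w_0$, and that path is finite. So $S$ matches all of $W$. ∎

**Lemma 19.** *Any matching returned by the algorithm is $5$-popular.*

*Proof.* By symmetry, suppose $M=S\cup\{e\}$ is returned in step 3. Put $x=-2$ on the women of $W$ and their partners, $x=2$ on $a^*$ and $b^*$, and $x=0$ elsewhere.

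For $q=5$, a non-blocking edge outside $M$ has weight at most $-4$, so its inequality holds. It remains to check the blocking edges.

Every woman of $W$ prefers her partner to $a^*$. So no edge at $a^*$ blocks $M$, and neither does any deleted edge at $W$. A blocking edge at $b^*$ has difference at least $2$.

Any other blocking edge $(a,b)$ belongs to $G'$, where it does not block $S$. Only the men's lists were reordered, so $S(a)\in W$ and $b\notin W$. Hence $x(b)-x(a)=2$. ∎

### 4.2 Hardness

**Proof of Theorem 6(b).** Take disjoint copies $G_1$ and $G_2$ of $G(\Phi,3/2,k)$. Add a man $a^*$, a woman $b^*$ and the edge $e=(a^*,b^*)$. Join $a^*$ to all women of $G_1$, and join $b^*$ to all men of $G_2$. The new vertices rank each other last. Every old vertex ranks its new neighbor last.

In the Yes case, take $e$ together with the matchings from Lemma 11. Add $1/2$ to the witness on $G_1$, subtract $1/2$ from the witness on $G_2$, and put $x(e)=0$. All values lie in $[-3/2,3/2]$. Each new edge other than $e$ has weight $-1/2$ and difference at least $-1/2$. So the matching is $3/2$-popular.

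In the No case, let $M$ be any matching containing $e$. If $M$ is perfect on $G_1$ or on $G_2$, then Lemma 12, applied within that copy, shows that $M$ is not $k$-popular.

Otherwise, some woman $b$ of $G_1$ and some man $a$ of $G_2$ are unmatched. Replacing $e$ by $(a^*,b)$ and $(a,b^*)$ benefits four vertices and harms none. Again $M$ is not $k$-popular.

Choose $k=\mu^t$ as in the proof of Theorem 5(b). ∎

**Proof of Theorem 6(c).** For $q\ge3/2$, use the preceding reduction with $k=q$.

For $1<q<3/2$, take one copy of $G(\Phi,q,q)$. Add $e=(a^*,b^*)$ and join $a^*$ to all the old women, with preferences as above.

In the Yes case, add $e$ to the matching of Lemma 11 and put $x(e)=-1$. This gives a $q$-witness.

In the No case, Lemma 12 shows that a $q$-popular matching containing $e$ must leave some old woman $b$ unmatched. Replacing $e$ by $(a^*,b)$ then wins by two votes to one. This contradicts $q<2$. ∎
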